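# Tight Bounds for Eliminating Additional Constraints from Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a network must grow when some of its additional linear constraints are removed, if an affine image of the new feasible flows is to stay within $\varepsilon$ of the old ones. For a fixed number of constraints and polynomially bounded integer data, $r$ constraints can be removed at the cost of a factor $\varepsilon^{-r}$ times a polynomial in the original size. For networks without parameters the exponent $r$ is optimal, even if the new network has arbitrary real data and chooses its remaining constraints freely. We also compare constraints with parameters, in fixed numbers. In exact representations of polynomial size, neither can in general be traded for the other. When an inverse polynomial error is allowed and the data are small integers, all constraints can be removed, but in general no parameter can.

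## 1. Introduction

A network *simulates* a polyhedron $P$ if $P$ is an affine image of its set of feasible flows. Every linear objective on $P$ then becomes a vector of arc costs, and a single flow computation optimizes it.

Networks with sufficiently many additional constraints of a simple kind capture all of linear programming. Itai [10] showed this for two-commodity flows (see also [6]), and Cohen and Megiddo [5] for circulations with fixed forks, fixed ratios, or balanced costs. On the other hand, flow problems with a fixed number of parameters or additional constraints remain strongly polynomial [5, 13]. A strongly polynomial algorithm for general linear programming has recently been reported (see [16], where it is credited to OpenAI). The structural question is independent of it: do a few constraints or parameters lead outside the class of pure flow problems, and if so, how far? This matters because pure flows admit much faster algorithms [3].

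Fiorini and Pashkovich [8] proved exponential lower bounds for simulations by *uncapacitated* networks, and asked for lower bounds in the capacitated case. Bounds on general extended formulations, such as [15], cannot help here, since our polytopes have few facets. In this paper we determine the cost of removing constraints from a capacitated network.

**Definition 1.1** A *$(k,d)$-network* is a digraph without isolated nodes, together with:

- lower and upper bounds on the arc flows $x$, and supplies at the nodes, all given by affine forms of $\lambda\in R^d$ (bounds may be infinite);
- at most $k$ additional linear equations or inequalities in $(x,\lambda)$.

The data are arbitrary reals. Let $Q$ be the set of feasible pairs $(x,\lambda)$. The network *$\varepsilon$-simulates* $P$ if, for some affine map $\pi$, the Hausdorff distance between $\pi(Q)$ and $P$ in the maximum norm is at most $\varepsilon$. The simulation is *exact* if $\varepsilon=0$.

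Our lower bounds concern two variants of the assignment problem.

**Problem 1.2** [Assignment with Balanced Weights] There are $n$ rows and $n$ columns. For every row $i$, column $j$, and *weight* $w\in\{0,\pm e_1,\dots,\pm e_k\}\subset R^k$ there is a variable $z_{ijw}\ge0$. The variables of each row, and those of each column, must sum to 1. In addition, $\sum w\,z_{ijw}=0$. We denote the feasible set by $B_{n,k}$.

**Problem 1.3** [Assignment with a Common Supply] Find a nonnegative $n\times n$ matrix whose row and column sums all equal the same $\lambda\in[0,1]$. We denote the set of these matrices by $Y_n$.

The first problem is a $(k,0)$-network with data $0,\pm1$. The second is given by a $(0,1)$-network with such data. It is also a circulation with fixed ratios, in the sense of [5], with one nontrivial class of arcs.

**Theorem 1.4** *Fix $d\ge0$ and $k>k'\ge0$. Consider a $(k,d)$-network with $m$ arcs, finite bounds, integer coefficients of absolute value at most $U$ $(U\geq 2)$, and a nonempty bounded feasible set $P$. For every $0<\varepsilon<1$, the set $P$ is $\varepsilon$-simulated by a $(k',d)$-network with*
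$$(mU)^{O(1)}\,\varepsilon^{-(k-k')}$$
*arcs. The constant depends only on $k$ and $d$.*

The main result is the matching lower bound.

**Theorem 1.5** *Let $n$ be sufficiently large, $0\le k'<k\le n^{1/6}$, and $0<\varepsilon\le n^{-12}$. Every $(k',0)$-network that $\varepsilon$-simulates $B_{n,k}$ has at least*
$$\min\left\{2^{n^{1/5}},\ (n^{12}\varepsilon)^{-(k-k')}\right\}$$
*arcs.*

Taking $\varepsilon=n^{-c}$ with $c$ large shows that, for $d=0$, the exponent $k-k'$ in Theorem 1.4 cannot be lowered, whatever the polynomial factor.

**Theorem 1.6** *Let $n$ be sufficiently large, and let $d\ge0$ be arbitrary.*

*(i). If $k'<k\le n^{1/6}$ and a $(k',d)$-network with $m$ arcs simulates $B_{n,k}$ exactly, then $(k+d)(\log m+k\log n)=\Omega(n)$. For fixed $k$ and $d$ this gives $m\ge2^{\Omega(n)}$.*

*(ii). If $k'\le n^{1/6}$, then every $(k',d)$-network that $n^{-6}$-simulates the Cartesian power $Y_n^{d+1}$ has at least $2^{n^{1/5}}$ arcs.*

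Theorems 1.4 and 1.6 immediately give a complete comparison of these classes of networks.

**Corollary 1.7** *Fix $k,d,k',d'\ge0$.*

*(i). All feasible sets of $(k,d)$-networks have exact simulations by $(k',d')$-networks of polynomial size if and only if $k\le k'$ and $d\le d'$.*

*(ii). All feasible sets of $(k,d)$-networks with data as in Theorem 1.4 have $\varepsilon$-simulations by $(k',d')$-networks of size polynomial in $m$, $U$ and $1/\varepsilon$ if and only if $d\le d'$.*

A fork, a class of arcs with fixed ratios, and an arc with a gain can each be replaced by one parameter [5, Section 4.3]. Hence the single constraint of $B_{n,1}$ cannot be expressed exactly, in polynomial size, with $o(n/\log n)$ of these devices.

**Remark 1.8** The lower bounds concern one network and one affine map. They do not restrict algorithms that solve a sequence of flow problems. Theorem 1.4 applies to forks whose ratios are fractions with small denominators. The constraints of $B_{n,k}$ involve many arcs, however, and we do not determine the optimal exponent for forks alone.

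**Remark 1.9** A network is in *standard form* if its only bounds are $x\ge0$ and its additional constraints are equations. Every $(k,d)$-network with $m$ arcs is simulated exactly by one in standard form with at most $2m+k$ arcs. To see this, shift, reverse or split the arcs as needed, replace each capacitated arc by two arcs entering a new node, and use loops as slack variables. The supply $b_v$ is outflow minus inflow, so every feasible flow and every function $\phi$ on the nodes satisfy
$$\sum_v b_v\,\phi(v)=\sum_{a=(u,v)}x_a\big(\phi(u)-\phi(v)\big).\tag{1}$$

In Section 2 we prove Theorem 1.4. In Section 3 we establish a structural property of small simulating networks. It is used in Section 4 to prove Theorem 1.6, and in Section 5 to prove Theorem 1.5.

## 2. Additional constraints reduce approximately to periodic networks

We treat the coefficients of the constraints as vector-valued transit times. Periodic graphs and their zero-weight cycles are studied in [4]. In one dimension, the idea of repeating a static flow and losing only a boundary term goes back to Ford and Fulkerson [9] (see also Orlin [14]). In this section, circulations may have negative entries.

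Let $G$ be a weakly connected digraph with $m$ arcs. Suppose the arcs carry vectors $w_a\in Z^r$ that vanish on a spanning tree and satisfy $\|w_a\|_\infty\le W$, where $W\geq1$. The *periodic graph* has nodes $(v,t)$ for $t\in Z^r$. For every arc $a=(u,v)$ of $G$ and every $t$, it has an arc $(a,t)$ from $(u,t)$ to $(v,t+w_a)$. For a finitely supported function $g$ on these arcs, let $\bar g_a=\sum_t g(a,t)$.

**Proposition 2.1**

*(i). If $g$ is a finitely supported circulation, then $\bar g$ is a circulation in $G$ and $\sum_a\bar g_aw_a=0$.*

*(ii). Every circulation $\gamma$ in $G$ with $\sum_a\gamma_aw_a=0$ equals $\bar f$ for a circulation $f$ such that $\|f\|_1\le(2m+1)\|\gamma\|_1$, and $f(a,t)=0$ whenever $\|t\|_\infty>\rho=(r+1)(rW)^{r+1}$.*

*Proof:* For (i), add the conservation equations over $t$, and then apply (1) to $\phi(v,t)=t$.

For (ii), restrict $\gamma$ to the non-tree arcs, and decompose it conformally into minimal linear dependencies among the $w_a$. By Cramer's rule, each of these is a positive multiple of an integer vector $c$ with at most $r+1$ nonzero entries, of absolute value at most $(rW)^r$.

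For each $c$, form a walk from a root of $G$ that crosses every non-tree arc $a$ exactly $|c_a|$ times, in the direction given by the sign of $c_a$. After each crossing, the walk returns to the root along the tree. Since $\sum c_aw_a=0$, it lifts to a closed walk starting at $t=0$. This walk has at most $(2m+1)\|c\|_1$ steps and stays within $\|t\|_\infty\le\rho$.

Let $f$ be the corresponding combination of the closed walks. The circulations $\bar f$ and $\gamma$ agree off the tree, so they are equal. ∎

*Proof of Theorem 1.4:* We write "poly" for quantities bounded by $(mU)^{O(1)}$. Passing to standard form changes the data and the distances by polynomial factors, so we assume that form. The constraint matrix is totally unimodular apart from $k$ rows and $d$ columns. By Laplace expansion and Cramer's rule, every nonzero coordinate of a vertex of $P$ has absolute value between $1/\text{poly}$ and poly.

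Delete the arcs that never carry flow. Averaging one vertex for each remaining arc gives $(x^0,\lambda^0)\in P$ with $x^0_a\ge\beta=1/\text{poly}$ for all $a$.

Let $d'\le d$ be the dimension of the set of feasible $\lambda$. Choose points $(x^i,\lambda^i)\in P$ $(i=1,\dots,d')$ that maximize the volume spanned by the vectors $\lambda^i-\lambda^0$. For $c\in R^{d'}$, let
$$s(c)=(x^0,\lambda^0)+\sum_i c_i\,(x^i-x^0,\ \lambda^i-\lambda^0).$$
Each $s(c)$ satisfies all the equations of $P$. By maximality, every point of $P$ has the form $s(c)+(\gamma,0)$ with $\|c\|_\infty\le1$. Here $\gamma$ is a circulation that satisfies the $k$ homogeneous additional equations, and $\|\gamma\|_1\le\text{poly}$.

Let $r=k-k'$, and let $w_a$ be the column of $a$ in the first $r$ additional equations. Identify one node from each component of the graph. Then subtract potential differences from the $w_a$ so that they vanish on a spanning tree. Neither step changes the circulations or their values $\sum\gamma_aw_a$. Proposition 2.1 now gives numbers $\rho,F\le\text{poly}$ such that every $\gamma$ as above has a lift $f$ of radius at most $\rho$, with $\|f\|_1\le F$.

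Let $L>\rho$ be an integer. Call $t\in Z^r$ *inner* if $\|t\|_\infty\le L-\rho$, and *outer* if $L-\rho<\|t\|_\infty\le L+\rho$. Give inner points mass 1 and outer points mass $F/\beta$. Let $Z$ be the total mass, and let $\theta$ be the fraction of it on inner points.

The new network has parameters $c$, zero supplies, and the arcs $(a,t)$ with $t$ inner or outer. Its bounds are
$$g(a,t)\ge-\frac{s_a(c)}{Z}\quad(t\text{ inner}),\qquad g(a,t)\ge-\frac{F\,x_a^0}{\beta Z}\quad(t\text{ outer}).$$
Its $k'$ additional constraints are the remaining homogeneous equations, applied to $\bar g$. Define $\pi(g,c)=s(\theta c)+(\bar g,0)$.

Adding the bounds over $t$ gives $\bar g_a\ge-s_a(\theta c)$. Together with Proposition 2.1(i), this shows that $\pi$ maps every feasible pair into $P$.

Conversely, take a point $s(c)+(\gamma,0)$ of $P$, and let $f$ be the lift of $\gamma$. Put
$$g(a,t)=\frac1Z\sum_{\|\tau\|_\infty\le L}f(a,t-\tau).$$
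This circulation equals $\gamma_a/Z$ at inner points, has absolute value at most $F/Z$ at outer points, and vanishes elsewhere. Also, $\bar g=\theta'\gamma$ with $\theta'=(2L+1)^r/Z$. Hence $(g,c)$ is feasible, and its image is $s(\theta c)+\theta'(\gamma,0)$.

Both $\theta$ and $\theta'$ are within $\text{poly}/L$ of 1. It therefore suffices to take $L=\text{poly}/\varepsilon$, and the network has $\text{poly}\cdot\varepsilon^{-r}$ arcs. ∎

## 3. Small networks have sparse potentials

From now on $n$ is sufficiently large, $k,k'\le n^{1/6}$, and logarithms are binary. The polytope $P$ is $B_{n,k}$ or $Y_n$. We call its coordinates *cells*, and give the cells of $Y_n$ weight 0. Rows and columns are called *lines*. For a vector $z$ indexed by the cells, $\partial z\in R^{2n}$ is its vector of line sums, and $\omega(z)=\sum w\,z_{ijw}$.

### 3.1. Labels and potentials

Nonnegative labels and potentials were used for uncapacitated networks in [8, Lemmas 2 and 4].

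**Proposition 3.1** *Suppose a $(k',d)$-network with $m$ arcs $\varepsilon$-simulates $P$, where $\varepsilon\le n^{-5}$. Then there is a $(k',d)$-network in standard form, with $N\le n^3m$ nodes, whose arcs have nonnegative labels $y_a$, indexed by the cells, with the following properties.*

*(i). Each $y_a$ has at most one nonzero entry. For every feasible flow, $z(x)=\sum_ax_ay_a$ lies in the affine hull of $P$. Every point of $P$ is within $\ell_1$-distance $\eta=n^5\varepsilon$ of some such $z(x)$.*

*(ii). There are vectors $p(v)\in R^{2n}$, and a subspace $K\ni\mathbf 1$ of dimension at most $k'+1$, such that $\partial y_a\in p(u)-p(v)+K$ for every arc $a=(u,v)$.*

*(iii). Suppose $P=B_{n,k}$ and $r=k-k'\ge1$. After renumbering $e_1,\dots,e_k$, there are vectors $t(v)\in R^r$ and an $r\times k$ matrix $\Gamma$ such that $t(u)-t(v)=\Gamma\omega(y_a)$ for every arc $a=(u,v)$. The entries of $\Gamma$ lie in $[-1,1]$, and its first $r$ columns form the identity.*

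*Proof:* Let $\nu\le3n^{13/6}$ be the number of cells. Compose $\pi$ with the orthogonal projection onto the affine hull of $P$. The Euclidean Hausdorff distance is then at most $\sqrt\nu\,\varepsilon$.

The point $z^0$ with all entries $n/\nu$ belongs to $P$. Compose further with $z\mapsto(1-\theta)z+\theta z^0$, where $\theta=\nu^{3/2}\varepsilon\le1$. The image is now nonnegative, and every point of $P$ is within $\ell_1$-distance $\nu\varepsilon+2n\theta\le\eta$ of it.

Pass to standard form, delete the arcs that never carry flow, and add a separate arc whose flow is fixed at 1. By Farkas' lemma, each coordinate of the map agrees on the feasible set with a nonnegative combination of the arc flows. This defines the labels. Subdivide each arc into $\nu$ arcs, one for each cell. This proves (i) and the bound on $N$.

Some feasible flow is strictly positive, so the equations of the network define the affine hull of its feasible set. Suppose a linear function $f$ is constant on $P$. Then $\sum_ax_af(y_a)$ is constant on that hull. Hence $(f(y_a))_a$ is a vector of potential differences plus a combination of the $k'$ additional rows. Applying this to the differences between line sums gives (ii).

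The same argument applied to $\omega$ gives potentials in $R^k$ that are valid modulo a subspace of dimension at most $k'$. Take an $r\times k$ matrix of rank $r$ that annihilates this subspace, and multiply it by the inverse of an $r\times r$ submatrix of largest absolute determinant. By Cramer's rule, the result is a matrix $\Gamma$ as required in (iii). ∎

### 3.2. Localization

A *board* is a set $S$ of $n'=\lfloor n/4\rfloor$ rows and $n'$ columns, together with a perfect matching $M_0$ of the other lines by cells of weight 0. An arc is *regular* if its label is zero, or is supported on a cell of $M_0$, or is supported on a cell with both lines in $S$. For a nonnegative vector $x$ on the arcs, let
$$\operatorname{stray}(x)=\sum_{a\text{ not regular}}x_a\|y_a\|_1 .$$
Given vectors $\sigma(v)\in R^S$, the *error* of an arc $a=(u,v)$ is
$$\operatorname{err}_a=\big\|\sigma(u)-\sigma(v)-(\partial y_a)|_S\big\|_\infty .$$

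**Proposition 3.2** *Consider a network as in Proposition 3.1. Let $h=\lceil C(\log N+(k'+1)\log n)\rceil$, where $C$ is a sufficiently large absolute constant. If $(k'+1)h\le n/20$, then there is a board with the following properties.*

*(i). There are vectors $\sigma(v)$, each with at most $2h$ nonzero entries, for which every regular arc has error zero.*

*(ii). Suppose $s=2h\log N\le n/5$. For every nonnegative vector $\bar x$ on the arcs there are vectors $\sigma(v)$, each with at most $s$ nonzero entries, such that*
$$\sum_a\bar x_a\operatorname{err}_a\le O\big((k'+1)\log^2N\big)\operatorname{stray}(\bar x).$$

*Proof:* *Step 1: a test matching.* For a partial matching $M_1$ of rows to columns, define a seminorm on $R^{2n}$ by $[g]=\max_{ij\in M_1}|g_i-g_j|$. We claim that some $M_1$ with at most $n/2$ pairs has the following property.

> $(*)$ For all nodes $u,v$ and all $g\in p(u)-p(v)+K$, there is a number $c$ such that all but at most $2h$ entries of $g$ are within $2[g]$ of $c$.

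For such a vector $g$ and a real $\theta$, consider the bipartite graph $H(g,\theta)=\{ij:|g_i-g_j|\le\theta\}$. For fixed $u,v$, it is determined by the signs of $2n^2$ affine functions of at most $k'+2$ variables. Hence at most $N^2(4n^2+1)^{k'+2}$ graphs occur. Call a line *poor* in such a graph if its degree is at most $n/2$.

Choose a uniformly random perfect matching, and obtain $M_1$ by keeping each pair independently with probability $1/2$. Suppose a graph has $h$ poor rows, and reveal their partners one at a time. Each partner is a neighbor in the graph with conditional probability at most $(n/2)/(n-h)\le2/3$. So the graph contains $M_1$ with probability at most $(5/6)^h$. The same holds if it has $h$ poor columns.

For large $C$, the sum of these probabilities over all the graphs is less than $1/2$. Also, $|M_1|\le n/2$ with probability at least $1/2$. Fix an $M_1$ of at most that size which is contained in no graph with $h$ poor rows or $h$ poor columns.

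Now let $\theta=[g]$, so that $M_1\subseteq H(g,\theta)$. Let $c$ be a median of the column entries of $g$. A row with $|g_i-c|>\theta$ is poor, so there are fewer than $h$ such rows. In particular, a median of the row entries is within $\theta$ of $c$. It follows that every column with $|g_j-c|>2\theta$ is poor. This proves $(*)$.

*Step 2: the board.* Regard the $2n$ coordinates as linear functions on $K$. Among them, choose a basis of their span that has maximum volume (a barycentric spanner [1]), and remove it. Every remaining coordinate is a combination of this basis with coefficients in $[-1,1]$. Repeat with the remaining coordinates until $2h+1$ disjoint bases have been removed. They contain at most $(k'+1)(2h+1)\le n/4$ lines.

Choose $S$ among the lines that are neither removed nor covered by $M_1$. Extend $M_1$ to a perfect matching $M_0$ of the lines outside $S$. Then
$$[\partial y_a]=0\ \text{ if } a \text{ is regular},\qquad[\partial y_a]\le\|y_a\|_1\ \text{ for every } a.\tag{2}$$

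Let $\kappa\in K$, and take $c$ from $(*)$ with $u=v$. The vector $\kappa-c\mathbf 1$ lies in $K$, and one of the removed bases avoids all its exceptional entries. Therefore
$$|\kappa_i-c|\le2(k'+1)[\kappa]\qquad(i\in S).\tag{3}$$

*Step 3: potentials from a forest.* Define a pseudometric on the nodes by
$$\delta(u,v)=\min\{[g]:g\in p(u)-p(v)+K\}.$$
Every arc $a=(u,v)$ satisfies $\delta(u,v)\le[\partial y_a]$.

Consider a rooted forest on the nodes, of depth at most $\Delta$, where $2h\Delta\le n/5$. Its links need not be arcs. For a node $v$ with parent $v'$, choose $g_v\in p(v)-p(v')+K$ with $[g_v]=\delta(v,v')$. By $(*)$, after subtracting a multiple of $\mathbf 1$ we may write $g_v=g_v'+g_v''$, where $g'_v$ has at most $2h$ nonzero entries and $\|g''_v\|_\infty\le2\delta(v,v')$. Let $\sigma(v)$ be the restriction to $S$ of the sum of the vectors $g'$ along the path from $v$ to its root. It has at most $2h\Delta$ nonzero entries.

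Suppose the ends of an arc $a=(u,v)$ are joined by a path in the forest, of $\delta$-length $D_a$. Let $g$ be the signed sum of the chosen vectors along this path. Then $g\in p(u)-p(v)+K$ and $[g]\le D_a$. On $S$, the entries of $g$ differ from those of $\sigma(u)-\sigma(v)$ by at most $2D_a$.

Apply (3) to $\kappa=g-\partial y_a$. All entries of $\sigma(u)-\sigma(v)-(\partial y_a)|_S$ are then within
$$E=2D_a+2(k'+1)\big(D_a+[\partial y_a]\big)$$
of one number $c$. At most $4h\Delta+2<2n'$ of these entries are nonzero. So some entry is zero, and $|c|\le E$. Hence
$$\operatorname{err}_a\le2E\le8(k'+1)\big(D_a+[\partial y_a]\big).\tag{4}$$

*Step 4: the choice of forest.* For (i), take a star on each class of nodes at mutual distance zero, and apply (2) and (4).

For (ii), we use the theorem of Fakcharoenphol, Rao and Talwar [7]: for every metric $\delta$ on at most $N$ points, there is a random ultrametric $\delta'\ge\delta$ such that $\mathbf E\,\delta'(u,v)\le O(\log N)\,\delta(u,v)$ for all $u,v$. Apply it after identifying nodes at distance zero. By (2), we can fix $\delta'$ so that
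$$\sum_{a=(u,v)}\bar x_a\,\delta'(u,v)\le O(\log N)\operatorname{stray}(\bar x).$$

The closed balls of $\delta'$, together with the singletons, form a laminar family of sets of nodes. Let each singleton be represented by its node, and each larger set by the representative of a largest child. The parent of $v$ is the representative of the smallest set that contains $v$ and is not represented by $v$. When we pass to the parent, the largest set represented by the current node at least doubles. So we obtain a tree of depth at most $\log N$.

The upward paths from $u$ and $v$ remain in the ball of radius $\delta'(u,v)$ around $u$ until they reach its representative. Thus $D_a\le2\delta'(u,v)\log N$, and (ii) follows from (2) and (4). ∎

## 4. Constraints and parameters do not replace each other

A *pattern* is a perfect matching of the lines of $S$ by cells whose weights sum to zero. Together with $M_0$, a pattern is a point of $P$. Its *flow* is a fixed feasible $x$ for which $z(x)$ is within $\ell_1$-distance $\eta$ of this point. Since labels are nonnegative, the total amount of label that this flow places outside the pattern and $M_0$ is at most $\eta$.

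*Proof of Theorem 1.6(i):* Apply Proposition 3.1 with $\varepsilon=0$. Since $h=O(\log m+k\log n)$, it suffices to derive a contradiction from $(k+d)h\le n/20$. Take $\sigma$ from Proposition 3.2(i). For $\xi\in R^S$ and $\theta\in R$, let
$$F_\lambda(\xi,\theta)=\sum_vb_v(\lambda)\exp\big(\xi\cdot\sigma(v)+\theta\,t_1(v)\big).$$

Consider a pattern with weights $w_{ij}e_1$, where $w_{ij}\in\{0,\pm1\}$. Let $H$ be the subspace defined by the equations
$$\xi_i+\xi_j+\theta w_{ij}=0\qquad(ij\text{ in the pattern}).$$
Let $x$ be the flow of the pattern, and let $\lambda$ be its parameter vector. Every arc with $x_a>0$ is regular, and on $H$ the exponent takes the same value at both its ends. By (1), $F_\lambda$ vanishes on $H$. Also by (1), its gradient in $\xi$ at the origin is $\sum_vb_v(\lambda)\sigma(v)=\mathbf 1$. So $F_\lambda$ is not identically zero.

Let $F_1,\dots,F_q$ be a basis of the span of all the functions $F_\lambda$. Then $q\le d+1$. The determinant
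$$D(\zeta_1,\dots,\zeta_q)=\det\big(F_\mu(\zeta_{\mu'})\big)_{\mu,\mu'=1}^q$$
is not identically zero. It vanishes on $H^q$ for every pattern as above, since a nontrivial combination of its rows vanishes there.

Group the variables of $D$ so that each $\xi_i$, and also $\theta$, is now a vector in $R^q$. Expanding gives a finite sum
$$D=\sum_\alpha f_\alpha(\theta)\exp\Big(\sum_{i\in S}\alpha_i\cdot\xi_i\Big),$$
where the $f_\alpha$ are continuous and each $\alpha$ has at most $2hq\le n'/2$ nonzero components. Among the $\alpha$ with $f_\alpha\not\equiv0$, choose one whose support $I$ has the largest size.

Choose a perfect matching of $S$ with no pair inside $I$, and denote the partner of $i\in I$ by $i'$. Give the pairs $ii'$ arbitrary weights $w_i\in\{0,1\}$. There are enough other pairs to complete this to a pattern with weights 0 and $-1$. On $H^q$, eliminate one vector from each pair. In particular, substitute $\xi_{i'}=-\xi_i-w_i\theta$ for $i\in I$.

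Suppose a nonzero term $\alpha'$ then has the same exponent in the free vectors $\xi$ as the term $\alpha$. This requires $\alpha'_i-\alpha'_{i'}=\alpha_i\ne0$ for every $i\in I$. By the maximality of $|I|$, exactly one of $\alpha'_i,\alpha'_{i'}$ is nonzero for each $i\in I$, and $\alpha'$ has no other nonzero component. Thus $\alpha'=\alpha^J$ for some $J\subseteq I$, where $\alpha^J$ is obtained from $\alpha$ by moving the component $\alpha_i$ to $i'$, with its sign reversed, for each $i\in J$.

Distinct exponentials are linearly independent, so
$$\sum_{J\subseteq I}f_{\alpha^J}(\theta)\prod_{i\in J}e^{w_i\,\alpha_i\cdot\theta}=0\qquad\text{for all }w\in\{0,1\}^I .$$
The matrix of this system is the tensor product, over $i\in I$, of the matrices
$$\begin{pmatrix}1&1\\1&e^{\alpha_i\cdot\theta}\end{pmatrix}.$$
It is nonsingular for $\theta$ outside finitely many hyperplanes. Hence $f_\alpha\equiv0$, a contradiction. ∎

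*Proof of Theorem 1.6(ii):* Let $\varepsilon=n^{-6}$, and let $\pi_1,\dots,\pi_{d+1}$ be the components of the affine map. For each $i$ and each vertex $z$ of $Y_n$, consider the convex set
$$C_{i,z}=\{\lambda:\ \|\pi_i(x,\lambda)-z\|_\infty\le\varepsilon\text{ for some feasible }(x,\lambda)\}\subseteq R^d .$$
Every choice of one set for each $i$ has a common point.

We use Lovász's colorful Helly theorem (see [2]). It states that if $d+1$ finite families of convex sets in $R^d$ have this property, then all the sets of one family have a common point. Fix $\lambda$ at such a point. By convexity, the resulting $(k',0)$-network $\varepsilon$-simulates $Y_n$.

Suppose it has fewer than $2^{n^{1/5}}$ arcs, and apply Proposition 3.1. Then $\eta=1/n$, and both $\log N$ and $h$ are $O(n^{1/5})$. So Proposition 3.2(ii) applies. Let $x^1$ be the flow of a pattern, let $x^0$ be a feasible flow with $\|z(x^0)\|_1\le\eta$, and take $\bar x=x^0+x^1$.

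By (1), the sum $\sum_ax_a(\sigma(u)-\sigma(v))$ is the same for both flows. Hence
$$1-2\eta\le\big\|(\partial z(x^1)-\partial z(x^0))|_S\big\|_\infty\le\sum_a\bar x_a\operatorname{err}_a=O(n^{1/6+2/5})\,\eta=o(1),$$
a contradiction. ∎

## 5. The periodic construction has the optimal exponent

The supplies of a network without parameters do not depend on the point being simulated. We show that, as a result, a linear functional determined by the supplies is nearly invariant under shifts of $t(v)$ in $r$ independent directions. The next proposition, a dual form of the isoperimetric inequality, shows that this is impossible if $t(v)$ takes few values. The step length $\alpha$ is a variable because the network may use many scales at once.

**Proposition 5.1** *Let $T\subset R^r$ be a nonempty set of at most $N$ points. There are functions $\psi_1,\dots,\psi_r:R\times R^r\to R$, with $\psi_l(0,t)=0$ and with Lipschitz constant $\Lambda=O(\sqrt r\,N^{1/r})$ in the maximum norm, such that*
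$$\sum_{l=1}^r\big(\psi_l(\alpha,t)-\psi_l(\alpha,t-\alpha e_l)\big)=\alpha\qquad(\alpha\in R,\ t\in T).\tag{5}$$

*Proof:* Let $G(y)=y/(A_r\|y\|_2^r)$, where $A_r$ is the area of the unit sphere in $R^r$ and $A_1=2$. The divergence of this field is the unit mass at the origin. The integral of $\|G\|_2$ over the ball of radius $\rho$ about the origin is $\rho$. Since $\|G\|_2$ is radially nonincreasing, its integral over any set of the same volume is at most $\rho$.

For $\alpha\ne0$, let
$$\chi(\alpha,t)=\min\Big\{1,\max\Big\{0,\ 2-\frac{\operatorname{dist}_\infty(t,T)}{|\alpha|}\Big\}\Big\},\qquad V(\alpha,t)=\int\chi(\alpha,t-y)\,G(y)\,dy .$$
Then $\operatorname{div}_tV=\chi$.

The support of $\chi(\alpha,\cdot)$ is covered by $N$ balls of radius $2\sqrt r\,|\alpha|$. So the integral of $\|G\|_2$ over any set of its volume is at most $2\sqrt r\,N^{1/r}|\alpha|$. In particular, $V$ extends continuously by $V(0,t)=0$.

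As a function of $(\alpha,t)$, the function $\chi$ has local Lipschitz constant at most $3/|\alpha|$, and its derivatives vanish outside its support. The same integral bound therefore shows that $V$ has Lipschitz constant $O(\sqrt r\,N^{1/r})$.

Let $\psi_l(\alpha,t)$ be the average of $V_l(\alpha,t-\alpha u)$ over the face $\{u\in[0,1]^r:u_l=0\}$. This at most doubles the Lipschitz constant. Integrating in the direction $e_l$, for each $l$, shows that the left-hand side of (5) equals
$$\alpha\int_{[0,1]^r}\chi(\alpha,t-\alpha u)\,du .$$
For $t\in T$ the integrand is 1. ∎

We also need a standard consequence of Markov's inequality for polynomials (compare [12]).

**Proposition 5.2** *Let $f$ be a real polynomial of degree at most $s$, and let $H\ge2s^2$ be a positive integer. If $|f(q)|\le B$ for $q=0,1,\dots,H$, then $|f'(0)|\le2B$.*

*Proof:* Let $D$ be the maximum of $|f'|$ on $[0,H]$. Then $|f|\le B+D/2$ on this interval. Markov's inequality gives $D\le(2s^2/H)(B+D/2)\le B+D/2$. ∎

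*Proof of Theorem 1.5:* Let $r=k-k'$, and suppose the network has $m<2^{n^{1/5}}$ arcs. Apply Proposition 3.1. Then $\log N$ and $h$ are $O(n^{1/5})$, and $s=O(n^{2/5})$. So Proposition 3.2 applies. Fix its board, and let $H=\lfloor n'/2\rfloor$. For large $n$ we have $H\ge2s^2$.

*Step 1: the patterns.* For $0\le q\le H$, choose uniformly at random two disjoint sets $I,I'$ of $q$ rows of $S$. Independently, choose a set $J$ of $q$ columns of $S$. For every such choice, fix $r+1$ patterns:

- The pattern of *type $l$* $(1\le l\le r)$ matches $I$ to $J$ with weight $e_l$. It matches $I'$ to other columns with weight $-e_l$, and the remaining rows with weight 0.
- The pattern of *type 0* matches $I$ to $J$, and all its weights are 0.

Let $\bar x$ be the sum, over all types and all $q$, of the expected flow of the pattern. Then $\operatorname{stray}(\bar x)\le(r+1)(H+1)\eta=O(n^{7/6})\,\eta$. Proposition 3.2(ii) gives vectors $\sigma(v)$, each with at most $s$ nonzero entries, such that
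$$\sum_a\bar x_a\operatorname{err}_a=O(n^{1/6+2/5+7/6+5})\,\varepsilon\le\tfrac12n^7\varepsilon .\tag{6}$$

*Step 2: nearly conserved quantities.* Write $\sigma_I(v)=\sum_{i\in I}\sigma_i(v)$, and similarly for $I'$ and $J$. Put $e_0=0$. For $l=0,\dots,r$, define
$$\Phi_l(v)=\Big(\sigma_I(v)-\sigma_J(v),\ \ t(v)-\big(\sigma_I(v)-\sigma_{I'}(v)\big)e_l\Big)\in R\times R^r .$$

Suppose an arc has error zero, and its label is supported on $M_0$ or on the pattern of type $l$. Then $\Phi_l$ takes the same value at both its ends. Indeed, for $l\geq1$, a label of size $y$ between $I$ and $J$ changes $\sigma_I$ and $\sigma_J$ by $y$, and $t$ by $ye_l$. A label in a row of $I'$ changes $\sigma_{I'}$ by $y$, and $t$ by $-ye_l$. The other such labels change none of these quantities. For $l=0$, the vector $t$ does not change, and $\sigma_I$ and $\sigma_J$ change equally.

For an arbitrary arc, $\|\Phi_l(u)-\Phi_l(v)\|_\infty$ is therefore at most $n\operatorname{err}_a$, plus $2\|y_a\|_1$ if its label lies outside the pattern and $M_0$.

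Let $\psi$ have Lipschitz constant $\Lambda$ and satisfy $\psi(0,\cdot)=0$. Define
$$f_l(q)=\mathbf E\sum_vb_v\,\psi(\Phi_l(v)).$$
Apply (1) to the flow of each pattern of type $l$, take expectations, and use (6). This gives
$$|f_l(q)|\le\Lambda\big(\tfrac12n^8\varepsilon+2\eta\big)\le\Lambda n^8\varepsilon\qquad(q=0,\dots,H).\tag{7}$$

*Step 3: symmetrization.* We use the method of Minsky and Papert [11]. Allow $I,I',J$ to have separate sizes $q_1,q_2,q_3$. For a fixed node $v$, the value $\Phi_l(v)$ depends only on how these sets meet the support of $\sigma(v)$.

Suppose this support contains $\rho$ rows. The probability that $I$ and $I'$ meet it in two given disjoint sets, of sizes $\mu$ and $\mu'$, is
$$\frac{(q_1)_\mu\,(q_2)_{\mu'}\,(n'-q_1-q_2)_{\rho-\mu-\mu'}}{(n')_\rho},$$
where $(\cdot)_\mu$ is the falling factorial. There is a similar formula for $J$. Hence the expectation defining $f_l$ is a polynomial in $(q_1,q_2,q_3)$ of total degree at most $s$, and $f_l$ is its restriction to the diagonal.

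For a function $\phi(\alpha,t)$, let $\mathcal R[\phi]$ be the derivative at $q=0$ of the polynomial
$$q\mapsto\mathbf E\sum_vb_v\,\phi\big(\sigma_I(v),t(v)\big),\qquad|I|=q .$$
Define $\mathcal C[\phi]$ in the same way with a random set of columns. Both functionals are linear. They depend only on the values of $\phi$ on $R\times T$, where $T$ is the set of the vectors $t(v)$.

The derivative $f_l'(0)$ is the sum of the three partial derivatives at the origin. Each of them is computed with the other two sets empty. Thus
$$f_l'(0)=\mathcal R[\psi(\alpha,t-\alpha e_l)]+\mathcal R[\psi(0,t+\alpha e_l)]+\mathcal C[\psi(-\alpha,t)].$$
The middle term is zero, and the last does not depend on $l$. Subtract this equation from the one for $l=0$. By (7) and Proposition 5.2,
$$\big|\mathcal R[\psi(\alpha,t)-\psi(\alpha,t-\alpha e_l)]\big|\le4\Lambda n^8\varepsilon\qquad(l=1,\dots,r).\tag{8}$$

*Step 4: counting the nodes.* For $\phi(\alpha,t)=\alpha$, the polynomial defining $\mathcal R$ is linear in $q$. Its slope $\mathcal R[\alpha]$ is the average of $\sum_vb_v\sigma_i(v)$ over the rows $i$ of $S$.

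Apply (1) to the flow $x$ of type 0 with $q=0$. It satisfies $x\le\bar x$, and every line sum of $z(x)$ is 1. By (6),
$$\mathcal R[\alpha]\ge1-\tfrac12n^7\varepsilon\ge\tfrac12 .$$

Now take the functions $\psi_l$ of Proposition 5.1 for the set $T$. Apply $\mathcal R$ to (5), and bound the $l$th term by (8) with $\psi=\psi_l$. We obtain
$$\tfrac12\le\mathcal R[\alpha]\le4r\Lambda n^8\varepsilon=O(r^{3/2})\,N^{1/r}n^8\varepsilon .$$
Since $r\le n^{1/6}$, it follows that $N\ge(n^9\varepsilon)^{-r}$ for large $n$. Hence $m\ge N/n^3\ge(n^{12}\varepsilon)^{-r}$. ∎
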